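# Every Smooth Function on a Box Is the Expectation of a Definable Cost: Consequences for Policy Optimization with Differentiable MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for stochastic tuning of model predictive controllers rely on the expected cost being definable in an o-minimal structure. We show that integration does not preserve definability, even for Lebesgue measure and even if the structure may be enlarged. In fact, every smooth function on a compact box is the expectation, under uniform or Gaussian noise, of a smooth cost definable in some o-minimal structure. We then identify what expectation does preserve. For a definable Lipschitz cost with $n$ tuned parameters and bounded noise with a $C^{r}$ density, $r\ge\max(n-2,0)$, the expected cost satisfies Sard's theorem. For $n\ge3$, one derivative fewer is not enough. Under this condition, projected stochastic gradient tuning over a compact convex definable set approaches the critical set for all Robbins–Monro stepsizes and any consistent model estimator. The iterates need not converge to a point.

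## I. Introduction

The weights of a model predictive controller (MPC) can be tuned by differentiating through its optimization problem [1] and descending along the gradient of the closed-loop cost [2]. Zuliani, Balta, and Lygeros [3] extend this approach to noisy plants with unknown parameters by running least-squares identification alongside the gradient updates.

The closed-loop cost is neither smooth nor convex, so the analysis rests on definability in an o-minimal structure. Definable Lipschitz functions obey a chain rule and have finitely many critical values. Together, these properties give convergence of stochastic subgradient methods to the critical set [4], [5], [6]. In suitable structures, one also obtains convergence of deterministic subgradient iterates [7] and rates [8].

With noise, the objective is an expectation, and only the integrand is known to be definable. The analysis in [3] bridges this gap by asserting that integration preserves definability, and the same principle appears in [9]. The theorem cited there, due to Speissegger [10], covers antiderivatives in one variable but not integrals with parameters.

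Parametric integrals of globally subanalytic functions are definable [11], [12]. Bolte, Le, and Pauwels [13] use this to prove convergence when both the cost and the noise density are globally subanalytic. The general question is whether the parametric Lebesgue integrals of an arbitrary o-minimal structure are definable in some o-minimal expansion. This is the tameness of Lebesgue measure studied by Kaiser [14], and to our knowledge it has remained open.

Our contributions are the following.

i) We answer this question negatively. Every smooth function on a compact box is a parametric Lebesgue integral of a definable function (Theorem 1). The structure depends on the function represented.

ii) In every o-minimal structure, a definable Lipschitz cost and bounded noise with a $C^r$ density give an expected cost that is $C^{r+2}$ on finitely many manifolds (Theorem 2). The density need not be definable. Sard's theorem follows for $r\ge n-2$, and this threshold is exact for $n\ge3$ (Proposition 1). Gaussian noise is covered when the Lipschitz constant grows polynomially in the noise.

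iii) Under this smoothness condition, and for compact convex definable design sets, we prove convergence to the critical set for all Robbins–Monro stepsizes, with no rate required of the identification error (Theorem 3 and Corollary 2). Convergence to a single point can fail even with uniform noise (Proposition 2).

The closest precedent for i) is the result of Rolin, Speissegger, and Wilkie [15] that every smooth function on a box is the sum of two functions definable in two possibly incompatible structures. We show that, once an integral is allowed, all ingredients fit into one structure. O-minimality comes from a criterion of Le Gal [16].

Section II collects preliminaries and Section III states the problem. Section IV proves the representation theorem, Section V analyzes convergence, and Section VI treats MPC tuning and two counterexamples.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $(y)_+=\max(y,0)$. For a closed convex set $\mathcal P$, $\Pi_{\mathcal P}$ is the projection and $N_{\mathcal P}$ the normal cone. The fiber of $X\subset\mathbb R^m\times\mathbb R^d$ over $p\in\mathbb R^m$ is $X_p$. Smooth means $C^\infty$.

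## II. Preliminaries

All structures are o-minimal expansions of the real field. We use $C^r$ cell decomposition, definable choice, and uniform monotonicity [17]. The last states that each member of a definable family of univariate functions is $C^1$ and monotone between finitely many breakpoints, whose number is bounded over the family.

A property holds *generically* in $\mathbb R^m$ if it holds outside a closed definable set of dimension less than $m$. A definable subset of $\mathbb R^m\times\mathbb R^d$ of dimension less than $m+d$ generically has Lebesgue-null fibers.

A *conservative gradient* of a locally Lipschitz function $g$ is a locally bounded set-valued map $D$, with closed graph and nonempty values, such that along every absolutely continuous curve
$$\tfrac{d}{dt}g(p(t))=\langle\xi,\dot p(t)\rangle\quad\text{for all }\xi\in D(p(t))$$
at almost every $t$. Conservative gradients obey the chain rule and equal $\{\nabla g\}$ almost everywhere [5].

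For $h\in C^\infty(\mathbb R)$ and a tuple $y=(y_1,\dots,y_N)$ of distinct reals, let
$$j^mh(y)=\big(y_i,h(y_i),h'(y_i),\dots,h^{(m)}(y_i)\big)_{i\le N}\in\mathbb R^{N(m+2)}.$$
The function $h$ is *strongly transcendental* if for every such $y$ there is a constant $C$ with
$$\operatorname{trdeg}_{\mathbb Q}\,j^mh(y)\ge N(m+2)-C\quad\text{for all }m.$$

**Fact 1** (Le Gal [16]). *If $h$ is strongly transcendental, its restriction to $[0,1]$ is definable in an o-minimal structure.*

**Fact 2** (Speissegger [10]). *Every o-minimal structure has an o-minimal expansion, its Pfaffian closure, that defines the exponential and is closed under antiderivatives of continuous univariate functions.*

## III. Problem Formulation

The closed loop of [3] is
$$x_{t+1}=\phi(x_t,u_t)^\top\theta+\varphi(x_t,u_t)+w_t,\quad y_t=\operatorname{MPC}(x_t,y_{t-1},p),\quad u_t=\pi(x_t,y_t,p),\tag{1}$$
for $t=0,\dots,T-1$, with unknown $\theta$ and design parameter $p\in\mathbb R^{n_p}$. The random vector $v$ collects the disturbances and initial conditions and has law $\mu$. Let $f(p,v)$ be the cost of one run, including constraint penalties. The design problem is
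$$\operatorname*{minimize}_{p\in\mathcal P}\quad F(p):=\mathbb E[f(p,v)].\tag{2}$$

Any Lipschitz definable integrand with bounded noise can occur. Take $T=1$, the plant $x_1=\theta+w_0$, an MPC that minimizes $\|u-p\|^2$ under inactive constraints, and the cost $f(u_0,x_1)$.

Backpropagation through (1) with the true model returns an element of a conservative gradient $D(p,v)$ of $f(\cdot,v)$. Using the Aumann integral, define
$$D_F(p)=\mathbb E[\operatorname{conv}D(p,v)],\qquad \operatorname{crit}F=\{p\in\mathcal P:0\in D_F(p)+N_{\mathcal P}(p)\}.$$
We study the iteration
$$p^{k+1}=\Pi_{\mathcal P}\big[p^k-\alpha_k(g^k+b^k)\big],\qquad g^k\in D(q^k,v^k).\tag{3}$$
The bias $b^k$ and the offset $q^k-p^k$ account for model error. For a filtration $(\mathcal F_k)$, the points $p^k,q^k$ are $\mathcal F_k$-measurable, the sample $v^k\sim\mu$ is independent of $\mathcal F_k$, and $v^k,g^k,b^k$ are $\mathcal F_{k+1}$-measurable.

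An irregular law easily makes $F$ non-definable: $\mathbb E|p-v|$ has a kink at every atom of $\mu$. The substantive question is what happens when the law is as regular as possible.

## IV. Proposed Construction

**Theorem 1.** *Let $F\in C^\infty(\mathbb R^n)$ and let $\mathcal B\subset\mathbb R^n$ be a compact box. There is an o-minimal structure in which $F(p)=\mathbb E[f(p,v)]$ on $\mathcal B$ can be realized in each of the following ways.*

*(a) The noise is uniform on $[0,1]^{5n+2}$, and $f$ is smooth and definable on $\mathcal B\times[0,1]^{5n+2}$.*

*(b) The noise is standard Gaussian, and $f$ is smooth, Lipschitz, and definable.*

*(c) The noise has a smooth, positive, definable density on a box, and $f$ is continuous and piecewise polynomial with semialgebraic pieces.*

Section IV-A reduces the problem to functions of one variable. Section IV-B represents these by integrals of a single definable function, and Section IV-C combines the two steps. We rescale so that $\mathcal B=[0,1]^n$.

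### A. Reduction to one variable

**Lemma 1.** *Let $R=4n+2$. There are functions $g_1,\dots,g_R\in C^\infty(\mathbb R)$, affine maps $\lambda_j:[0,1]^{2n}\to[0,1]$, and a real polynomial $Q$ of degree at most one in each variable, such that*
$$F(p)=\int_{[0,1]^n}Q\big(g_1(\lambda_1(p,s)),\dots,g_R(\lambda_R(p,s))\big)\,ds,\qquad p\in[0,1]^n.$$

*Proof.* Modify $F$ outside the cube so that it is smooth and $2\pi$-periodic in each variable. Enumerate $\mathbb Z^n$ as $k^1,k^2,\dots$ by nondecreasing norm, and write $F(p)=\sum_jc_je^{\mathrm i\langle k^j,p\rangle}$. Then $\|k^j\|\le j$, and $c_j$ decays faster than every power of $j$.

We choose integers $l_1,l_2,\dots$ such that, for every $i\le n$,
$$(l_b+k^b_i)+(l_c-k^c_i)=2l_a\quad\Longrightarrow\quad a=b=c.\tag{4}$$
This is done greedily, as for Sidon sets. When $l_j$ is chosen, there are at most $3nj^2$ equations with $\max(a,b,c)=j$ and indices not all equal. Each has a nonzero coefficient on $l_j$, so it excludes at most one value. We can therefore take $0\le l_j\le3nj^2$.

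Choose complex numbers $z_j$ with $z_j^{2n+1}=c_j$, and put
$$G_0(x)=\sum_jz_je^{-\mathrm il_jx},\qquad G_i^\pm(x)=\sum_jz_je^{\mathrm i(l_j\pm k_i^j)x}.$$
These functions are smooth, since the frequencies grow polynomially and the coefficients decay faster than every power. We claim that
$$F(p)=\frac1{(2\pi)^n}\int_{[0,2\pi]^n}G_0\Big(\sum_{i=1}^n(p_i+2s_i)\Big)\prod_{i=1}^nG_i^+(p_i+s_i)\,G_i^-(s_i)\,ds.\tag{5}$$
Expand the absolutely convergent series, with index $a$ in $G_0$ and indices $b_i,c_i$ in $G_i^+,G_i^-$. By (4), the frequency in $s_i$ vanishes exactly when $b_i=c_i=a$. The surviving term for each $a$ is $z_a^{2n+1}e^{\mathrm i\langle k^a,p\rangle}$, which proves (5).

Finally, take the real part of (5). Let the $g_j$ be the real and imaginary parts of the $2n+1$ factors, with their arguments rescaled to $[0,1]$. ∎

### B. Prescribing an integral of a definable function

Let $\varepsilon=1/(6R)$ and $a_j=(6j-5)\varepsilon$. Define the disjoint compact subsets of $(0,1)$
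$$A=\bigcup_{j\le R}[a_j,a_j+\varepsilon],\qquad B=\bigcup_{j\le R}[a_j+2\varepsilon,a_j+4\varepsilon],$$
and the operator
$$(\mathcal Tu)(x)=\int_0^1u(x+2\varepsilon+\varepsilon t^2)\,dt=\frac1{2\sqrt\varepsilon}\int_{x+2\varepsilon}^{x+3\varepsilon}\frac{u(s)}{\sqrt{s-x-2\varepsilon}}\,ds.\tag{6}$$
It maps smooth functions to smooth functions. The values of $\mathcal Tu$ on $A$ depend only on the values of $u$ on $B$. Let
$$\mathcal A_0=\{h\in C^\infty(\mathbb R):h+\mathcal Th=0\text{ on }A\}.$$

The key observation is that this integral equation imposes no relation among finitely many derivatives at finitely many points.

**Lemma 2.** *For distinct reals $y_1,\dots,y_N$ and every $m$, the map $h\mapsto(h^{(l)}(y_i))_{i\le N,\,0\le l\le m}$ sends $\mathcal A_0$ onto $\mathbb R^{N(m+1)}$.*

*Proof.* Let $\Lambda$ be a linear combination of these evaluations that vanishes on $\mathcal A_0$. We must show that $\Lambda=0$. Write $\Lambda=\Lambda_A+\Lambda'$, where $\Lambda_A$ involves the points in $A$ and $\Lambda'$ the others.

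Choose a smooth cutoff $\chi$ equal to one near $A$ and to zero near $B\cup\operatorname{supp}\Lambda'$. For $u\in C_c^\infty(\mathbb R\setminus A)$, the function $u-\chi\mathcal Tu$ equals $-\mathcal Tu$ near $A$ and equals $u$ on $B$. It therefore belongs to $\mathcal A_0$, and so
$$\Lambda'(u)=\Lambda_A(\mathcal Tu).\tag{7}$$

Suppose that $\Lambda_A\ne0$. Let $y$ be the leftmost point of its support, and let $h\mapsto\sum_l\beta_lh^{(l)}(y)$ be its part at $y$. Take $u$ supported in $I=(y+2\varepsilon,y+2\varepsilon+\delta)$. For small $\delta\in(0,\varepsilon)$, this interval lies in $B$ and misses $\operatorname{supp}\Lambda'$, and $\mathcal Tu$ vanishes near all other points of $\operatorname{supp}\Lambda_A$. Differentiating the second expression in (6) turns (7) into
$$0=\int_Iu(s)\sum_l\beta_l\kappa_l\,(s-y-2\varepsilon)^{-l-1/2}\,ds,$$
with constants $\kappa_l>0$. Since $u$ is arbitrary and distinct powers are linearly independent, all $\beta_l$ vanish. This is a contradiction.

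Thus $\Lambda_A=0$, and (7) gives $\Lambda'=0$. ∎

The square in (6) is essential. With $t$ in place of $t^2$, the derivative of $\mathcal Th$ would be a combination of two values of $h$, and the lemma would fail. That is the case covered by Fact 2.

**Lemma 3.** *For every $g\in C^\infty(\mathbb R)$ there is a strongly transcendental $h$ with $h+\mathcal Th=g$ on $A$.*

*Proof.* We carry out a multijet transversality argument, of the kind used for genericity in [16], inside the solution set
$$\mathcal A=\{h\in C^\infty(\mathbb R):h+\mathcal Th=g\text{ on }A\}.$$
This set contains every smooth function equal to $g$ on $A$ and to zero on $B$. It is a closed affine subspace of the Fréchet space $C^\infty(\mathbb R)$, hence a Baire space.

Fix integers $N,m,\nu$, and let
$$K=\{y\in[-\nu,\nu]^N:|y_i-y_j|\ge1/\nu\text{ for }i\ne j\}.$$
Fix also a real algebraic set $W\subset\mathbb R^{N(m+2)}$, defined over $\mathbb Q$, of codimension greater than $N$. By compactness, the set
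$$\mathcal U=\{h\in\mathcal A:j^mh(y)\notin W\text{ for all }y\in K\}$$
is open in $\mathcal A$.

To see that $\mathcal U$ is dense, fix $h\in\mathcal A$. By Lemma 2 and compactness, there are $u_1,\dots,u_M\in\mathcal A_0$ whose derivative vectors span $\mathbb R^{N(m+1)}$ at every $y$ in an open neighborhood $K'$ of $K$. The map
$$K'\times\mathbb R^M\ni(y,c)\longmapsto j^m\Big(h+\sum_lc_lu_l\Big)(y)$$
is then a submersion. The preimage of $W$ is a finite union of manifolds of codimension greater than $N$, hence of dimension less than $M$. Its projection to $\mathbb R^M$ is null. So there are arbitrarily small $c$ with $h+\sum_lc_lu_l\in\mathcal U$.

There are countably many choices of $(N,m,\nu,W)$, so some $h$ lies in all the sets $\mathcal U$. A point of $\mathbb R^{N(m+2)}$ with transcendence degree less than $N(m+2)-N$ lies on such a $W$, namely its Zariski closure over $\mathbb Q$. Hence $h$ is strongly transcendental, with $C=N$. ∎

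### C. The complete construction

We need one elementary identity. Let $g\in C^2([0,1])$ and $0<\delta<1/\max|g''|$. Let $(a,\sigma)\in[0,1]\times[-1,1]$ have density $\frac12(1+\delta\sigma g''(a))$. Taylor's formula gives
$$g(y)=\mathbb E\Big[g(0)+g'(0)y+\frac3\delta\,\sigma\,(y-a)_+\Big],\qquad y\in[0,1].\tag{8}$$

*Proof of Theorem 1.* Take $g_j,\lambda_j,Q$ from Lemma 1. Choose a smooth $g$ with $g(a_j+\varepsilon x)=g_j(x)$ for $x\in[0,1]$, and take $h$ from Lemma 3. By Fact 1, $h|_{[0,1]}$ is definable in an o-minimal structure. We work in its Pfaffian closure.

The functions
$$H_j(x,t)=h(a_j+\varepsilon x)+h(a_j+\varepsilon x+2\varepsilon+\varepsilon t^2)$$
are smooth and definable on $[0,1]^2$, and $\int_0^1H_j(x,t)\,dt=g_j(x)$. For $v=(s,t_1,\dots,t_R)\in[0,1]^{5n+2}$, set
$$f(p,v)=Q\big(H_1(\lambda_1(p,s),t_1),\dots,H_R(\lambda_R(p,s),t_R)\big).$$
Since $Q$ is affine in each variable, integrating over $t_1,\dots,t_R$ replaces each $H_j$ by $g_j$. Lemma 1 then gives (a).

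For (b), compose each coordinate of $v$ with the Gaussian distribution function, which is definable by Fact 2.

For (c), replace $h$ in $H_j$ by the bracket in (8) with $g=h$, using an independent pair $(a,\sigma)$ for each $j$. The expectation is unchanged, and the integrand becomes continuous and piecewise polynomial. The joint density is a product of factors $\frac12(1+\delta\sigma h''(a))$, which are smooth, positive, and definable. ∎

**Corollary 1.** *For every closed $Z\subset[0,1]^n$ there is a compact set $X\subset[0,1]^n\times\mathbb R^{5n+3}$, definable in some o-minimal structure, with $Z=\{p:\operatorname{vol}X_p=1\}$. In particular, the volume of the fibers of a definable set need not be definable in any o-minimal structure.*

*Proof.* Apply Theorem 1(a) to a smooth $F$ with zero set $Z$. Let $X$ be the region between zero and $1+\delta f$, with $\delta>0$ small. For the last claim take $n=1$ and $Z=\{0\}\cup\{1/k:k\ge1\}$. ∎

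## V. Convergence Analysis

By Theorem 1, a property shared by all expectations of definable costs must hold for all smooth functions on a box. This rules out finiteness of the critical values and the Kurdyka–Łojasiewicz inequality. It leaves room for Sard's theorem, which we now prove. Fix an arbitrary o-minimal structure.

**Assumption 1.** The set $\mathcal P\subset\mathbb R^{n_p}$ is compact, convex, and definable, and has dimension $n$. The maps $f$ and $D$ are definable, and each $f(p,\cdot)$ is integrable. For each $v$, $D(\cdot,v)$ is a conservative gradient of $f(\cdot,v)$ whose elements have norm at most $L(v)$. The function $L\ge1$ is definable and $\mathbb E[L(v)^2]<\infty$.

A bound near $\mathcal P$ is enough, since we may multiply $f(p,v)-f(p_0,v)$, with $p_0\in\mathcal P$ fixed, by a semialgebraic $C^1$ cutoff in $p$. For a locally Lipschitz closed loop with bounded noise, $L$ can be taken constant.

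**Assumption 2** (noise of order $r\ge0$). There are a bounded definable set $\Omega\subset\mathbb R^d$, a definable map $\psi$ on $\Omega$, and a function $\rho\in C^r(\mathbb R^d)$ such that
$$\mathbb E[L(v)g(v)]=\int_\Omega g(\psi(\omega))\rho(\omega)\,d\omega$$
for all bounded Borel $g$.

For constant $L$, this holds whenever $v$ is a definable function of a random vector with a $C^r$ density on a bounded definable set. The density need not be known or definable. Deterministic initial states and noise entering through an input matrix are allowed.

Two classes of laws satisfy the assumption for every $r$.

- *Bounded definable densities with bounded support, with $L$ constant.* Take for $\Omega$ the region under the graph of the density.
- *Gaussian densities, with $L$ polynomial.* Take $\Omega=(-1,1)^d$ and $\psi_i(\omega)=\omega_i/\sqrt{1-\omega_i^2}$. The resulting $\rho$ extends smoothly by zero.

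**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal P$ has a finite partition into definable $C^{r+2}$ manifolds that does not depend on $\rho$ and has the following properties. On each piece $\mathcal M$, the restriction $F|_{\mathcal M}$ is $C^{r+2}$. At each $p\in\mathcal M$, every element of $D_F(p)$ projects onto the tangent space $T_p\mathcal M$ as the gradient of $F|_{\mathcal M}$. If $r\ge n-2$, then $F(\operatorname{crit}F)$ has Lebesgue measure zero.*

*Proof.* See Appendix A. ∎

**Assumption 3.** The stepsizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Theorem 3.** *Let Assumptions 1–3 hold with $r\ge n-2$. Almost surely on the event that $q^k-p^k\to0$ and $b^k/L(v^k)\to0$, the values $F(p^k)$ generated by (3) converge and $\operatorname{dist}(p^k,\operatorname{crit}F)\to0$.*

*Proof.* See Appendix B. ∎

## VI. Special Cases and Counterexamples

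### A. MPC tuning with system identification

In [3], the parameter $p=(\tilde p,\tilde\theta)$ consists of weights $\tilde p$ and a prediction model $\tilde\theta$. Run $k$ uses $(\tilde p^k,\tilde\theta^k)$, and the gradient is backpropagated with an estimate $\theta^k$ of the plant. Writing $J^k$ for its $\tilde p$-block, the weights follow
$$\tilde p^{k+1}=\Pi_{\tilde{\mathcal P}}[\tilde p^k-\alpha_kJ^k].\tag{9}$$
The certainty-equivalence algorithm of [3] has this form. So does the algorithm that also tunes $\tilde\theta$, when the design set is a product.

**Corollary 2.** *Let $\phi$, $\varphi$, $\pi$, the MPC map, and the cost be locally Lipschitz and definable, with definable conservative Jacobians. Let $\tilde{\mathcal P}$ be compact, convex, and definable. Let $v$ be bounded and satisfy Assumption 2 with constant $L$ and $r\ge\dim\tilde{\mathcal P}-2$, and let Assumption 3 hold. Almost surely on the event that $\theta^k\to\theta$ and $\tilde\theta^k\to\theta$, the values $F(\tilde p^k,\theta)$ converge, and every limit point of $(\tilde p^k,\tilde\theta^k)$ is critical for $F$ on $\tilde{\mathcal P}\times\{\theta\}$.*

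*Proof.* Let $D(p,v)$ be the set of possible outputs of backpropagation with the true model. It is definable, and it is conservative by the chain rule. Put $\mathcal P=\tilde{\mathcal P}\times\{\theta\}$, $p^k=(\tilde p^k,\theta)$, and $q^k=(\tilde p^k,\tilde\theta^k)$.

Fix the observed trajectory and the selected Jacobians of the component maps. The computed gradient is then a polynomial in $\theta^k$, whose coefficients are uniformly bounded once $q^k$ is near $\mathcal P$. Hence (9) has the form (3) with $b^k=O(\|\theta^k-\theta\|)$, and Theorem 3 applies. ∎

Under persistency of excitation, the identification bound in [3] supplies the required consistency with any prescribed confidence. Corollary 2 uses no rate, so it applies equally to slower estimators.

### B. One derivative fewer

The next example adapts the classical Cantor-set counterexamples to Sard's theorem [18], [19].

**Proposition 1.** *Let $n\ge3$, $\mathcal P=[0,1]^n$, $v=(a,\sigma)\in[0,1]\times[-1,1]$, and*
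$$f(p,v)=\sigma\sum_{i=1}^n2^{i-1}(p_i-a)_+,$$
*with $D$ its Clarke gradient in $p$. There is a positive $C^{n-3}$ density for which $F(\operatorname{crit}F)$ contains an interval.*

*Proof.* Choose $\lambda$ with $2^{-n/(n-1)}<\lambda<1/2$. Let $K\subset[0,1]$ be the Cantor set obtained by keeping, at each stage, the two end intervals of relative length $\lambda$. In each gap of generation $j\ge1$, place a rescaled copy of a fixed smooth bump, with integral $2^{-nj}$.

The bumps of generation $j$ have disjoint supports and $C^{n-2}$ norm $O\big((2^{-n}\lambda^{1-n})^j\big)$. Their total sum therefore converges in $C^{n-2}$. Let $g\in C^{n-1}$ be its antiderivative with $g(0)=0$. Then $g'=0$ on $K$.

Choosing the right interval at stage $j$ passes the central gap and all gaps of the left interval. This increases $g$ by $c\,2^{-nj}$, where $c=(2^n-1)/(2^n-2)$. Hence
$$g(K)=\Big\{c\sum_{j\ge1}e_j2^{-nj}:e_j\in\{0,1\}\Big\}.$$

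Give $v$ the $C^{n-3}$ density in (8). Then $F(p)=\frac\delta3\sum_i2^{i-1}g(p_i)$ and $D_F=\{\nabla F\}$. Every point of $K^n$ is critical, and expansion in base $2^n$ gives $F(K^n)=[0,c\delta/3]$. ∎

### C. Failure of convergence to a point

We combine Theorem 1 with a winding valley, in the spirit of Palis and de Melo [20].

**Proposition 2.** *There are a cost $f$, smooth near $\mathcal P=[-2,2]^2$ and definable in an o-minimal structure, a uniform noise on a cube, and an initial point with the following property. For $\gamma\in(1/2,1]$, $\delta\in(0,1)$, and all small $c>0$, iteration (3) with $\alpha_k=c(k+1)^{-\gamma}$, $q^k=p^k$, $b^k=0$, and $g^k=\nabla_pf(p^k,v^k)$ has a whole segment of limit points with probability at least $1-\delta$.*

*Proof.* Write $p=(x,z)$. For $z>0$ let
$$\eta=z^{-4}(x-\sin\log z),\qquad F=e^{-1/z}(1+\eta^2),$$
and let $F=0$ for $z\le0$. This function is smooth. Obtain $f$ from Theorem 1(a) on a larger box.

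We have $\nabla F=e^{-1/z}\big[2\eta\nabla\eta+z^{-2}(1+\eta^2)(0,1)\big]$ and $\|\nabla\eta\|\ge z^{-4}$. For small $z_0$, on the region $\{0<z\le2z_0,\ |\eta|\le3\}$,
$$e^{-1/z}\le\|\nabla F\|\le z^{-6}e^{-1/z},\qquad\|\nabla^2F\|\le z^{-11}e^{-1/z}.$$
The lower bound follows by differentiating along $(z^{-1}\cos\log z,\,1)$. Where $|\eta|\ge1$ in this region, we also have
$$\operatorname{sign}(\eta)\langle\nabla F,\nabla\eta\rangle\ge e^{-1/z}\|\nabla\eta\|.$$

Consider a path that starts with $|\eta|\le1$ and $z\in[z_0/4,z_0/2]$. Suppose its velocity is $-\nabla F$ evaluated within distance $z^{12}$ of its position. By the Hessian bound, the velocity error is at most $e^{-1/z}/2$. Hence $|\eta|\le1$ is preserved, and
$$\tfrac12\|\nabla F\|^2\le-\dot F\le\tfrac32\|\nabla F\|^2.$$
Since $e^{-1/z}\le F\le2e^{-1/z}$, the path keeps $z\le z_0$, and $\dot F\le-F^2/8$ forces $z\to0$. Also $\frac d{dt}F^{-1/2}\le1$, so $z(t)\ge c_1/\log(2+t)$ with $c_1>0$ depending only on $z_0$. Because $x-\sin\log z\to0$, the path accumulates on all of $[-1,1]\times\{0\}$.

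Start the iteration at $\eta=0$, $z=z_0/3$, and let $e^k=g^k-\nabla F(p^k)$. Fix $0<\beta<\gamma-1/2$. The martingale $\sum_l(l+1)^\beta\alpha_le^l$ has $L^2$ norm $O(c)$. Doob's inequality and summation by parts give, with probability at least $1-\delta$,
$$\Big\|\sum_{l\ge k}\alpha_le^l\Big\|\le Cc\,(k+1)^{-\beta}\quad\text{for all }k,$$
with $C$ independent of $c$.

While the projection is inactive, the points $\hat p^k=p^k-\sum_{l\ge k}\alpha_le^l$ satisfy $\hat p^{k+1}=\hat p^k-\alpha_k\nabla F(p^k)$. During step $k$, their linear interpolation is within $O(c(k+1)^{-\beta})$ of $p^k$. For small $c$, this is below $(c_1/\log(3+k))^{12}$ for all $k$. By induction, the interpolation is a path of the kind just described and the projection is never active. ∎

## VII. Conclusion

Expectations of definable costs include all smooth functions on a box, even under uniform noise, so definability cannot be passed through an expectation in general. Piecewise smoothness does pass through when the noise has a smooth density. For $n\ge3$, exactly $n-2$ derivatives of the density are needed to guarantee Sard's theorem, and they suffice for MPC tuning to approach the critical set.

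Theorem 1 uses structures built for the purpose. It does not decide whether integrals of functions definable in $\mathbb R_{\mathrm{an},\exp}$, such as Gaussian expectations of semialgebraic costs, are definable in an o-minimal structure. Theorems 2 and 3 do not depend on the answer. Proposition 1 shows sharpness for Sard's theorem only, and we do not claim that the algorithm fails in that example.

## Appendix

### A. Proof of Theorem 2

Derivatives of a bounded definable function may be unbounded, so we cannot simply differentiate repeatedly under the integral. We show that each derivative in the parameter can be absorbed by a change of the integration variables. The first lemma uses a variation argument similar to one in [21].

**Lemma 4.** *Let $X\subset\mathbb R^m\times\mathbb R^d$ be open, bounded, and definable. Let $G:X\to\mathbb R$ be bounded, definable, and $C^1$. There is a definable function $c$ such that, for generic $p$,*
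$$\|\nabla_pG(p,\omega)\|\le c(p)\big(1+\|\nabla_\omega G(p,\omega)\|\big)\quad\text{for all }\omega\in X_p.$$

*Proof.* Otherwise there are an index $i$ and an open box of parameters on which $|\partial_{p_i}G|/(1+\|\nabla_\omega G\|)$ is unbounded on every fiber. Fix a segment $I$ in this box, parallel to the $i$th axis. By definable choice, select $\omega_t(p)\in X_p$, for $p\in I$ and $t>0$, at which the ratio exceeds $t$.

The functions $\omega_t(p)$ and $G(p,\omega_t(p))$ are uniformly bounded. By uniform monotonicity, the norms of their derivatives along $I$ have integrals bounded independently of $t$. So at some point of $I$ both derivatives have norm at most a constant $C$ independent of $t$. There the chain rule gives $|\partial_{p_i}G|\le C(1+\|\nabla_\omega G\|)$, a contradiction for $t>C$. ∎

**Lemma 5.** *Let $X$ and $G$ be as in Lemma 4. Let $\Phi:X\to\mathbb R^N$ be bounded and definable, and let $u:X\to\mathbb R$ be definable with $|u|\le1+\|\nabla_pG\|$. For $\rho\in C^r(\mathbb R^N)$, the integral*
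$$I(p)=\int_{X_p}u(p,\omega)\,\rho(\Phi(p,\omega))\,d\omega$$
*is generically finite and $C^r$. The exceptional set does not depend on $\rho$.*

*Proof.* We may discard subsets of dimension less than $m+d$ throughout. By Lemma 4, generically
$$|u|\le c(p)\max\big(1,|\partial_{\omega_1}G|,\dots,|\partial_{\omega_d}G|\big),$$
where $c\ge1$ is definable. Since $c$ is generically $C^r$, we may divide by it and assume $c=1$.

Split $X$ according to which term attains the maximum. Where it is the first term, $u$ is bounded. Where it is $|\partial_{\omega_j}G|$, decompose into cells with $\omega_j$ as the last coordinate. On each open cell, $G$ is strictly monotone in $\omega_j$ and can replace $\omega_j$ as an integration variable. The new domain is bounded, and so is the new weight $u/|\partial_{\omega_j}G|$.

Decompose the resulting domains into $C^1$ cells on which all the definable data are $C^1$. Map the fibers of each open cell onto $(0,1)^d$ by successive affine rescalings of the coordinates. The Jacobian factor is a product of interval lengths, hence bounded. Append the total weight $a$ to $\Phi$ as one more coordinate, and replace $\rho(y)$ by $a\rho(y)$. It remains to treat
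$$J(p)=\int_{(0,1)^d}\rho(\Phi(p,\omega))\,d\omega,$$
where $\Phi$ is bounded, definable, and $C^1$ on $U\times(0,1)^d$, with $U$ open and bounded.

We use induction on $r$. By dominated convergence $J$ is continuous, which settles $r=0$. For $r\ge1$, let
$$J_i(p)=\sum_l\int_{(0,1)^d}\partial_{p_i}\Phi_l\cdot(\partial_l\rho)(\Phi)\,d\omega.$$
The induction hypothesis, applied with $G=\Phi_l$, shows that $J_i$ is generically $C^{r-1}$. By uniform monotonicity, the integral of $|\partial_{p_i}\Phi_l|$ over a segment parallel to the $i$th axis is bounded uniformly in $\omega$. Fubini's theorem therefore gives
$$J(p+te_i)-J(p)=\int_0^tJ_i(p+se_i)\,ds.$$
So generically $\partial_iJ=J_i$, and $J$ is $C^r$. No exceptional set involved $\rho$. ∎

When the argument of $\rho$ does not depend on $p$, one more derivative is available.

**Lemma 6.** *Let $g$ be bounded and definable on a bounded definable set $X\subset\mathbb R^m\times\mathbb R^d$. For $\rho\in C^r(\mathbb R^d)$, the function $I(p)=\int_{X_p}g(p,\omega)\rho(\omega)\,d\omega$ is generically $C^{r+1}$, with an exceptional set independent of $\rho$.*

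*Proof.* By passing to the regions under the graphs of the positive and negative parts of $g$, we may assume $g=1$. It suffices to show that each partial derivative of $I$ generically exists and is $C^r$.

Write $p=(t,p')$, where $t$ is the coordinate in question. Decompose $X$ into $C^1$ cells in the coordinate order $(p',\omega,t)$. An open cell has the form
$$\{(p',\omega)\in Y,\ \tau_1(p',\omega)<t<\tau_2(p',\omega)\}.$$
Generically, $I$ is therefore a finite signed sum of functions
$$S(t,p')=\int_{Y_{p'}}\mathbf 1\{\tau(p',\omega)<t\}\,\rho(\omega)\,d\omega$$
with $\tau$ bounded, definable, and $C^1$. After subdividing $Y$ and discarding lower-dimensional parts, there are two cases.

In the first case, $Y$ is a cell on which $\nabla_\omega\tau=0$. Its fibers are connected, so $\tau$ depends only on $p'$. Then $\partial_tS=0$ off the graph of $\tau$.

In the second case, some $\partial_{\omega_j}\tau$ never vanishes, and $Y$ is an open cell with $\omega_j$ as the last coordinate. Substitute $s=\tau$ for $\omega_j$. The inverse $\omega_j=G(s,p',\hat\omega)$, where $\hat\omega$ denotes the other coordinates, is bounded, definable, and $C^1$. We obtain
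$$S(t,p')=\int_{-\infty}^t\Big[\int|\partial_sG|\,\rho(G,\hat\omega)\,d\hat\omega\Big]ds,$$
with the inner integral taken over the fiber of the domain of $G$. By Lemma 5, the bracket is generically $C^r$ in $(s,p')$. On that open set it equals $\partial_tS$. ∎

*Proof of Theorem 2.* Decompose $\mathcal P$ into $C^{r+2}$ cells. Points need no argument. Let $\mathcal M$ be a cell of dimension $m\ge1$, parametrized by a definable $C^{r+2}$ diffeomorphism $\kappa$ from a bounded open set $U\subset\mathbb R^m$.

For each $v$, the map $q\mapsto\kappa'(q)^\top D(\kappa(q),v)$ is a conservative gradient of $f(\kappa(\cdot),v)$, so it is single-valued almost everywhere. By Fubini's theorem, the definable set of $(q,\omega)\in U\times\Omega$ at which it is not single-valued for $v=\psi(\omega)$ is null. This set has lower dimension, so its fibers are generically null.

Let $\xi(q,v)\in D(\kappa(q),v)$ be a definable selection. By Assumption 2, for generic $q$ the set $\kappa'(q)^\top D_F(\kappa(q))$ consists of the single vector
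$$\Gamma(q)=\mathbb E[\kappa'(q)^\top\xi(q,v)]=\kappa'(q)^\top\int_\Omega\frac{\xi(q,\psi(\omega))}{L(\psi(\omega))}\,\rho(\omega)\,d\omega.$$
The fraction is bounded and definable. By Lemma 6, $\Gamma$ is generically $C^{r+1}$.

The chain rule along segments in $U$ and Fubini's theorem give
$$F(\kappa(q'))-F(\kappa(q))=\int_0^1\langle\Gamma(q+s(q'-q)),q'-q\rangle\,ds.$$
Hence $F\circ\kappa$ is generically $C^{r+2}$, with gradient $\Gamma$. Keep this open part of $\mathcal M$ as a piece of the partition. The remainder has smaller dimension, so we decompose it into cells and repeat. The process ends after finitely many steps and does not depend on $\rho$.

Finally, let $p\in\operatorname{crit}F$ lie in the piece $\mathcal M$. Since $\mathcal M\subset\mathcal P$, the cone $N_{\mathcal P}(p)$ is orthogonal to $T_p\mathcal M$. Thus $p$ is a critical point of $F|_{\mathcal M}$. If $r+2\ge n\ge\dim\mathcal M$, the Morse–Sard theorem shows that the critical values of each such restriction form a null set. ∎

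### B. Proof of Theorem 3

We use the following consequence of [6, Theorem 3.6 and Proposition 3.27].

**Fact 3.** *Let $\mathcal G$ have closed graph and nonempty, convex, uniformly bounded values. Let $p^{k+1}=p^k-\alpha_k(m^k+U^k)$ be a bounded sequence, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Suppose that:*

1. *the distance from $(p^k,m^k)$ to the graph of $\mathcal G$ tends to zero;*
2. *for each $\tau>0$, the sums $\sum_{l=k}^{k'}\alpha_lU^l$ tend to zero as $k\to\infty$, uniformly over $k'$ with $\sum_{l=k}^{k'}\alpha_l\le\tau$;*
3. *a continuous function $\Psi$ is nonincreasing along solutions of $\dot p\in-\mathcal G(p)$, with $\Psi(p(t))<\Psi(p(0))$ for $t>0$ whenever $p(0)$ is outside a set $Z$, and $\Psi(Z)$ has empty interior.*

*Then all limit points lie in $Z$, and $\Psi$ is constant on them.*

*Proof of Theorem 3.* Let $d_{\mathcal P}=\operatorname{dist}(\cdot,\mathcal P)$. At points of $\mathcal P$, its subdifferential $\partial d_{\mathcal P}$ is the intersection of the normal cone with the unit ball. Put $M=\mathbb E[L]+1$ and
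$$\Psi=F+Md_{\mathcal P},\qquad\mathcal G=D_F+M\partial d_{\mathcal P},\qquad Z=\{p:0\in\mathcal G(p)\}.$$

The expectation of a jointly measurable, integrably bounded family of conservative gradients is conservative for the expected function [13, Theorem 3.10]. So $\mathcal G$ is a conservative gradient of $\Psi$, and $\frac d{dt}\Psi=-\|\dot p\|^2$ almost everywhere along solutions. Outside $\mathcal P$ we have $\|\nabla d_{\mathcal P}\|=1$, while the elements of $D_F$ have norm less than $M$. Hence $Z\subset\operatorname{crit}F$, and condition 3 follows from Theorem 2.

Define
$$\bar p^k=\Pi_{\mathcal P}[p^k-\alpha_kg^k],\qquad\nu^k=(p^k-\alpha_kg^k-\bar p^k)/\alpha_k.$$
The properties of the projection give
$$\nu^k\in L(v^k)\,\partial d_{\mathcal P}(\bar p^k),\qquad\|\bar p^k-p^k\|\le\alpha_kL(v^k),\qquad\|p^{k+1}-\bar p^k\|\le\alpha_k\|b^k\|.$$
Let $m^k=\mathbb E[g^k+\nu^k\mid\mathcal F_k]$ and $e^k=g^k+\nu^k-m^k$. Then
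$$p^{k+1}=p^k-\alpha_k(m^k+e^k+\tilde b^k),\qquad\|\tilde b^k\|\le\|b^k\|.$$

The series $\sum_k\alpha_ke^k$ and $\sum_k\alpha_k(L(v^k)-\mathbb E[L])$ are $L^2$-bounded martingales, so they converge almost surely. Convergence of the second bounds the sums of $\alpha_lL(v^l)$ over the windows in condition 2. Since $b^k/L(v^k)\to0$, condition 2 holds with $U^k=e^k+\tilde b^k$.

It remains to check condition 1. Almost surely, for every $k$ and every rational vector $a$,
$$\langle m^k,a\rangle\le\int\Big[\max_{\xi\in D(q^k,v)}\langle\xi,a\rangle+L(v)\max_{\substack{y\in\mathcal P,\ \|y-p^k\|\le\alpha_kL(v)\\ \nu\in\partial d_{\mathcal P}(y)}}\langle\nu,a\rangle\Big]\,d\mu(v).$$
Suppose that $p^k\to p$ along a subsequence, so that also $q^k\to p$. The graphs of $D(\cdot,v)$ and $\partial d_{\mathcal P}$ are closed, and the integrand is bounded by $2L(v)\|a\|$. By the reverse Fatou lemma, the upper limit of $\langle m^k,a\rangle$ is at most the support function at $a$ of
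$$D_F(p)+\mathbb E[L]\,\partial d_{\mathcal P}(p)\subset\mathcal G(p).$$
Thus every limit point of the bounded sequence $(p^k,m^k)$ lies on the graph of $\mathcal G$, which is condition 1.

Fact 3 now applies. Since $\Psi=F$ on the compact set $\mathcal P$, the values $F(p^k)$ converge and $\operatorname{dist}(p^k,\operatorname{crit}F)\to0$. ∎
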